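\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Sass}{Assumption}
\renewcommand{\theSass}{S.\arabic{Sass}}
\newtheorem{Rass}{Assumption}
\renewcommand{\theRass}{R.\arabic{Rass}}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}
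\newcommand{\GZ}{\bm\Gamma_Z}
\newcommand{\GX}{\bm\Gamma_X}
\newcommand{\hGZ}{\widehat{\bm\Gamma}_Z}
\newcommand{\hGX}{\widehat{\bm\Gamma}_X}
\newcommand{\Ln}[2]{\|#1\|_{\mathbb L^{#2}}}
\newcommand{\eps}{\varepsilon}

\title{High-dimensional latent Gaussian count time series:\\
Sharp stability and minimax rates for autocovariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When a vector count series is a componentwise function of a latent stationary Gaussian series, the latent autocovariances can be estimated by inverting an estimated link function. D\"uker, Lund and Pipiras bounded the sparse spectral norm error of this estimator by the errors in the count autocovariances and in the marginal distributions, multiplied by a factor cubic in the norm $\Lambda$ of the latent autocovariance matrix. We reduce the factor to $\Lambda^{1/2}$ for the first error and to $\Lambda$ for the second, assuming only two moments, and show that neither exponent can be lowered. A refined form of this inequality yields the rate $\{\kappa\Lambda(s\log(em/s)+\Lambda x)/N\}^{1/2}$ with probability $1-5e^{-x}$. Here $m$ is the size of the matrix, $s$ the sparsity, $N$ the sample size, $\kappa$ a measure of temporal dependence and $x\ge\log(em)$. A minimax lower bound matches this rate in all six quantities. Unbounded marginals, such as the Poisson and negative binomial, are covered at a logarithmic cost in the required sample size. Applications to latent vector autoregressions and to factor models of any strength are given.
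\end{abstract}

\section{Introduction}

\textit{The model:}
Let $Z_t=(Z_{1,t},\dots,Z_{d,t})'$, $t\in\mathbb Z$, be a stationary Gaussian series whose components are standard normal. Given cumulative distribution functions (CDFs) $F_1,\dots,F_d$ on $\NN_0=\{0,1,\dots\}$, one observes the counts
\begin{equation}\label{eq:model}
X_{i,t}=G_i(Z_{i,t}),\qquad G_i=F_i^{-1}\circ\Phi,\qquad i=1,\dots,d,\quad t=1,\dots,T,
\end{equation}
where $\Phi$ is the standard normal CDF and $F_i^{-1}$ is the quantile function. Let $\GZ$ and $\GX$ be the covariance matrices of $L$ consecutive values of the two series; they have size $m=dL$. They are related entrywise by $\GX=\ell(\GZ)$, for a link function $\ell$ determined by the marginals. Our subject is the estimator $\hGZ=\widehat\ell^{-1}(\hGX)$. Its error is measured in the norm $\|\cdot\|_s$, the largest spectral norm of a principal submatrix with at most $2s$ rows. In this section, $\Lambda=\|\GZ\|_s$ and $N=T-L+1$.

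\textit{Literature review:}
The univariate model was developed by \citet{Jia}. The closest work to ours is \citet{DLP}, abbreviated DLP below and cited with the numbering of its arXiv version of October 2023. Their main result, Proposition 3.1, bounds $\|\hGZ-\GZ\|_s$ by $\|\hGX-\GX\|_s$ and the error in the marginal parameters, times a factor $Q(\GZ)$ of order $\Lambda^3$ (see their Section A.2). To obtain a rate, DLP assume a concentration inequality for $\hGX$. They verify it, with a further factor $s$, for bounded counts driven by a vector autoregression (VAR), using the Markov chain inequality of \citet{FJS}. The resulting error bound is at least of order
\begin{equation}\label{eq:old}
\Lambda^3\,s\sqrt{\log(m)/N}.
\end{equation}
Unbounded counts and factor models are listed there as open directions. \citet{Kim} subsequently treated factor models, building on the same two tools. More recently, \citet{Crawford} derived standard errors for latent VAR estimates, and \citet{Mathur} studied network recovery in a different, Poisson log-normal, model from independent trajectories of bounded length.

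For independent observations, \citet{FLNZ} and \citet{FengNing} give entrywise bounds for binary and ordinal data. Spectral and sparse spectral norm bounds are available when the inverse link is a known sine function; see \citet{MZ}, \citet{WZ}, \citet{HL} and \citet{BK} for rank correlations, and \citet{DMR} for signs. \citet{ChengChen} consider one-bit data with a Toeplitz structure and an estimated link. \citet{ZV}, extending an argument of \citet{BK}, show that bounded componentwise functions of a Gaussian vector are sub-Gaussian, with a constant depending on the condition number. For observed independent Gaussian vectors with unit variances, the benchmark in spectral norm is $\sqrt{\Lambda d/N}+d/N$ \citep{KL}.

\textit{Our contributions:}
We first determine the best powers of $\Lambda$ in the main result of DLP. Theorem \ref{th:stab} replaces $\Lambda^3$ by $\Lambda^{1/2}$ for the autocovariance error and by $\Lambda$ for the marginal error. It is deterministic, needs two moments, and involves no parametric family. Proposition \ref{pr:sharp} shows that both exponents are optimal. The obstruction behind the exponent $1/2$ is a complex zero of $\ell'$ inside the unit disk, which has no counterpart for the sine link.

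We then find the statistical rate of the same estimator. Theorem \ref{th:rate} replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\sqrt{\frac{\kappa\,\Lambda\,s\log(em/s)}{N}}+\Lambda\sqrt{\frac{\kappa\,x}{N}}
\end{equation}
with probability $1-5e^{-x}$, for $x\ge\log(em)$ and $N$ above an explicit threshold. The temporal dependence coefficient $\kappa$ is defined in \eqref{eq:kappa}. No concentration property is assumed, the counts may be unbounded, the latent series need not be Markov, and $\GZ$ may be singular. Theorem \ref{th:low} shows that \eqref{eq:new} cannot be improved, even with access to the latent series. The first term in \eqref{eq:new} is smaller by a factor $\sqrt\Lambda$ than what the net argument of \citet{BM} gives for observed Gaussian data. This matters for factor models, where $\Lambda$ grows with the dimension.

\textit{Organization:}
Section \ref{se:pre} defines the estimator and states the assumptions. Section \ref{se:main} contains the main results, Section \ref{se:app} two applications, and Section \ref{se:con} some remaining questions. Proofs are in Appendices \ref{ap:stab}--\ref{ap:var}.

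\textit{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|v\|_0$ for the number of nonzero entries. The symbols $\odot$, $\otimes$ and $\preccurlyeq$ denote the Hadamard product, the Kronecker product and the semidefinite order. The $e_j$ are basis vectors and $J_k$ is the $k\times k$ matrix of ones. For a random variable $W$, $\Ln{W}{p}=(\E|W|^p)^{1/p}$ and $\|W\|_{\psi_k}=\inf\{u>0:\E\exp(|W/u|^k)\le2\}$. The standard normal density is $\phi$, and $\overline F=1-F$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, may change between lines, and depend only on the numbers $c_Z$, $B$ and $p$ in the assumptions in force.

\section{Preliminaries}\label{se:pre}

\subsection{The link function}
Let $h_k$ be the Hermite polynomials, orthonormal with respect to $\phi$. Put $a_{i,k}=\E[G_i(Z_{i,0})h_k(Z_{i,0})]$ and $Q_{i,n}=\Phi^{-1}(F_i(n))$, so that $G_i(z)=\sum_{n\ge0}1\{z>Q_{i,n}\}$. Suppose the marginals have finite variances. If $(Z,\widetilde Z)$ is standard bivariate normal with correlation $u$, the covariance of $G_i(Z)$ and $G_j(\widetilde Z)$ is
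\begin{equation}\label{eq:link}
\ell_{ij}(u)=\sum_{k\ge1}a_{i,k}a_{j,k}u^k
=\sum_{n,n'\ge0}\int_0^u\phi_r(Q_{i,n},Q_{j,n'})\,dr .
\end{equation}
Here $\phi_r$ is the standard bivariate normal density with correlation $r$, and terms with an infinite threshold are zero. The first form is Mehler's formula. The second follows by applying Plackett's identity to each pair of indicators; see also \citet{Jia} and Proposition 2.1 of DLP. For nondegenerate marginals, $\ell_{ij}$ is continuous and strictly increasing on $[-1,1]$. Its inverse is extended to $\RR$ by the values $-1$ and $1$.

\subsection{The estimator and the error measures}
For $t=L,\dots,T$, set
\[
Y_t=(Z_t',\dots,Z_{t-L+1}')',\qquad U_t=(X_t',\dots,X_{t-L+1}')',
\]
so that $\GZ=\Cov(Y_t)$ and $\GX=\Cov(U_t)$. We write $\GZ=(\rho_{ij})$ and put $F_{i+d}=F_i$. Then $\GX=(\ell_{ij}(\rho_{ij}))_{i,j\le m}$. Let $\hGX$ be a symmetric matrix with nonnegative diagonal, and let $\widehat F_1,\dots,\widehat F_d$ be count CDFs with finite variances and link function $\widehat\ell$. The estimator is
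\begin{equation}\label{eq:est}
\hGZ=\big(\widehat\ell_{ij}^{\,-1}((\hGX)_{ij})\big)_{i,j\le m}.
\end{equation}
It may be defined arbitrarily if some $\widehat F_i$ is degenerate. Our upper bounds remain true if its diagonal is reset to one.

Fix an integer $1\le s\le m$ and let $\mathcal K(2s)=\{v\in\RR^m:\|v\|\le1,\ \|v\|_0\le2s\}$. For a symmetric matrix $M$, define
\[
\|M\|_s=\sup_{v\in\mathcal K(2s)}|v'Mv|=\max_{|S|\le2s}\|M_{SS}\|,
\qquad
\eta_s(M)=\max_{|S|\le2s}\ \max_{i\in S}\Big(\sum_{j\in S}M_{ij}^2\Big)^{1/2}.
\]
The row norm satisfies $\eta_s(M)\le\|M\|_s$. For $2s\ge m$, $\|\cdot\|_s$ is the spectral norm. Marginals are compared through
\[
D(F,\widetilde F)=\sum_{n\ge0}\Big|\arcsin\sqrt{F(n)}-\arcsin\sqrt{\widetilde F(n)}\Big|.
\]

\subsection{Assumptions}
Fix $c_Z\in(0,1)$ and $B\ge2$. The stability theorem uses two assumptions.

\begin{Sass}\label{S1}
$|\rho_{ij}|\le c_Z$ for all $i\ne j$.
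\end{Sass}

\begin{Sass}\label{S2}
For each $i$, $\Ln{X_{i,t}}{2}\le B$, and $1/B\le F_i(n_i)\le1-1/B$ for some $n_i\in\NN_0$.
\end{Sass}

The first corresponds to Assumption M.1 of DLP. The second bounds the variance and keeps the marginals away from point masses. For convergence rates we add the following.

\begin{Rass}\label{R1}
For some $p>4$ and all $i$, $\Ln{X_{i,t}}{p}\le B$.
\end{Rass}

\begin{Rass}\label{R2}
$F_i=F_{i,\theta_i}$ belongs to a family indexed by $\theta_i=\E\chi_i(X_{i,t})\in\RR^{K_i}$, where $K_i\le B$ and $\|\chi_i(n)\|_{\max}\le B(1+n^2)$. Whenever $\|\theta-\theta_i\|_{\max}\le1/B$, $F_{i,\theta}$ is a count CDF with finite variance and
\begin{equation}\label{eq:lip}
D(F_{i,\theta},F_i)\le B\|\theta-\theta_i\|_{\max}.
\end{equation}
\end{Rass}

Condition \eqref{eq:lip} holds, for a suitable $B$, if $\sum_n(F_\theta(n)\overline F_\theta(n))^{-1/2}\|\nabla_\theta F_\theta(n)\|_1$ is bounded near $\theta_i$. This is a two-tailed form of Assumption M.3 of DLP. The two agree when the left endpoint of the support is fixed and carries mass bounded away from zero.

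\begin{example}\label{ex:fam}
Consider a smooth family whose score has a locally bounded fourth moment and which satisfies Assumption \ref{R1} locally uniformly. Since the score is centered, H\"older's inequality gives $\|\nabla_\theta F_\theta(n)\|_1\le C\min\{F_\theta(n),\overline F_\theta(n)\}^{3/4}$. The series above is then at most $C\sum_n(n+1)^{-p/4}<\infty$. Hence Assumptions \ref{S2}, \ref{R1} and \ref{R2} hold for the Bernoulli, binomial and Poisson families ($\chi(n)=n$), the negative binomial family ($\chi(n)=(n,n^2)'$) and categorical distributions ($\chi$ a vector of indicators). They hold uniformly over compact subsets of the open parameter sets.
\end{example}

\subsection{Dependence and tails}
From now on, $\Lambda$ is any number with $\|\GZ\|_s\le\Lambda\le2s$. The choice $\Lambda=\|\GZ\|_s$ is always allowed, and $\Lambda\ge1$. Likewise, $\kappa\ge1$ is any number such that
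\begin{equation}\label{eq:kappa}
\Var\Big(\sum_{t=L}^Tv_t'Y_t\Big)\le\kappa\sum_{t=L}^T\Var(v_t'Y_t)
\end{equation}
for all $v_L,\dots,v_T\in\RR^m$ supported on a common set of at most $2s$ coordinates. The ratio $N/\kappa$ plays the role of an effective sample size.

\begin{example}\label{ex:kappa}
(a) If $\varrho(h)$ is the largest canonical correlation between $Y_0$ and $Y_h$, expanding the variance shows that $\kappa=1+2\sum_{h=1}^{N-1}\varrho(h)$ is admissible.

(b) Suppose that $\{Z_t\}$ has a spectral density $f_Z$ with
\begin{equation}\label{eq:spec}
B^{-1}\Sigma\preccurlyeq2\pi f_Z(\cdot)\preccurlyeq B\Sigma
\end{equation}
for some real matrix $\Sigma\succcurlyeq0$. By Parseval's identity, $\Var(\sum_tu_t'Z_t)$ lies within a factor $B$ of $\sum_tu_t'\Sigma u_t$. Each $Z_t$ enters at most $L$ of the stacked vectors, so the Cauchy--Schwarz inequality gives \eqref{eq:kappa} with $\kappa=LB^2$, however large or ill-conditioned $\Sigma$ is.
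\end{example}

Finally, for $x\ge\log(em)$, let $b=b(x)$ be the smallest positive integer with
\begin{equation}\label{eq:b}
\max_i\sum_{n\ge b}\overline F_i(n)^{1/2}\le(dTe^x)^{-1/2}.
\end{equation}
For bounded counts, $b$ is at most their largest value. If $\overline F_i(n)\le Be^{-n/B}$, as for all families in Example \ref{ex:fam}, then $b\le C(x+\log T)$. Assumption \ref{R1} alone gives $b\le C(dTe^x)^{1/(p-2)}$.

\section{Stability and concentration of autocovariance matrix estimates}\label{se:main}

The first result holds for arbitrary inputs $\hGX$ and $\widehat F_i$ in \eqref{eq:est}.

\begin{theorem}\label{th:stab}
Suppose that Assumptions \ref{S1} and \ref{S2} hold. Put $\Delta=\hGX-\GX$ and $\delta=\max_iD(\widehat F_i,F_i)$. If $\delta\le c$, then
\begin{equation}\label{eq:stab}
\|\hGZ-\GZ\|_s\le C\Big(\|\Delta\|_s+\sqrt\Lambda\,\eta_s(\Delta)+\eta_s(\Delta)^2+\Lambda\delta\Big).
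\end{equation}
\end{theorem}

To compare with DLP, let $\widehat F_i=F_{i,\widehat\theta_i}$ in a family satisfying \eqref{eq:lip}, with any estimators $\widehat\theta_i$. Since $\eta_s(\Delta)\le\|\Delta\|_s$, we get, for all $u,v>0$,
\begin{equation}\label{eq:dlpform}
\begin{aligned}
&\Prob\big[\|\hGZ-\GZ\|_s>C(\sqrt\Lambda\,u+u^2+\Lambda v)\big]\\
&\qquad\le\Prob\big[\|\hGX-\GX\|_s>u\big]+\Prob\big[\max_i\|\widehat\theta_i-\theta_i\|_{\max}>\min\{v,c\}\big].
\end{aligned}
\end{equation}
This has the form of their Proposition 3.1, with $\sqrt\Lambda$ and $\Lambda$ in place of $\Lambda^3$. No smaller exponents are valid for all marginals.

\begin{proposition}\label{pr:sharp}
Let $L=1$, $s=d$ and $c_Z\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $\alpha\in[0,1/2)$ there is a common marginal distribution on $\{0,1,2\}$ with the following property. For every $K>0$ there are $d$ and arbitrarily close $d\times d$ correlation matrices $\Gamma,\widetilde\Gamma$, both satisfying Assumption \ref{S1}, such that
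\[
\|\widetilde\Gamma-\Gamma\|>K\max\{\|\Gamma\|,\|\widetilde\Gamma\|\}^\alpha\,\|\ell(\widetilde\Gamma)-\ell(\Gamma)\|.
\]
\item[(ii)] Let $\GZ=(1-c_Z)I+c_ZJ_d$ with $d\ge2$, and let $\hGX=\GX$. Let all $F_i$ be Bernoulli$(1/3)$, and let all $\widehat F_i$ equal one other Bernoulli CDF. If $\delta\le c$, then $\|\hGZ-\GZ\|\ge c\|\GZ\|\delta$.
\end{enumerate}
\end{proposition}

Part (i) concerns the inverse problem itself: it applies to every procedure that returns $\GZ$ when given the exact $\GX$ and the exact marginals. A bound in terms of $\|\Delta\|_s$ alone must therefore lose a power of $\Lambda$. The row norm in \eqref{eq:stab} avoids this loss, because for sample autocovariances it obeys a bound that is smaller by the factor $\sqrt\Lambda$.

For the remaining upper bounds, we use the sample moments
\begin{equation}\label{eq:sample}
\hGX=\frac1N\sum_{t=L}^T(U_t-\overline U)(U_t-\overline U)',\qquad
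\widehat\theta_i=\frac1N\sum_{t=L}^T\chi_i(X_{i,t}),\qquad
\widehat F_i=F_{i,\widehat\theta_i},
\end{equation}
where $\overline U$ is the average of $U_L,\dots,U_T$. If $\widehat\theta_i$ falls outside the parameter set, $\widehat F_i$ is arbitrary. Put
\begin{equation}\label{eq:eps}
\eps=\sqrt{\frac{\kappa}{N}\Big(\frac s\Lambda\log\frac{em}{s}+x\Big)},
\end{equation}
so that $\Lambda\eps$ has the order \eqref{eq:new}.

\begin{theorem}\label{th:rate}
Suppose that Assumptions \ref{S1}, \ref{S2}, \ref{R1} and \ref{R2} hold. Let $x\ge\log(em)$ and let $b$ be as in \eqref{eq:b}. If $\eps+b^2\eps^2\le c$, then
\[
\Prob\big[\|\hGZ-\GZ\|_s>C\Lambda(\eps+b^2\eps^2)\big]\le5e^{-x}.
\]
\end{theorem}

The error is of order $\Lambda\eps$ as soon as
\begin{equation}\label{eq:size}
N\ge C\,b^4\kappa\Big(\frac s\Lambda\log\frac{em}s+x\Big).
\end{equation}
For uniformly bounded counts, this only asks that the relative error $\eps$ be small. For Poisson or negative binomial counts and $x$ of order $\log m$, the factor $b^4$ is $O(\log^4(mT))$. The next result gives the matching lower bound.

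\begin{theorem}\label{th:low}
Let $L=1$, $c_Z\in(0,1)$, $2\le\Lambda\le2s\le d$, $1\le\kappa\le T$ and $x\ge3$. For every estimator $\widetilde{\bm\Gamma}$ based on $Z_1,\dots,Z_T$, there is a standardized stationary Gaussian series satisfying Assumption \ref{S1}, $\|\GZ\|_s\le\Lambda$ and \eqref{eq:kappa}, for which
\[
\Prob\big[\|\widetilde{\bm\Gamma}-\GZ\|_s\ge c\Lambda\min\{\eps,1\}\big]\ge e^{-x}.
\]
\end{theorem}

The counts are functions of the latent series, so this lower bound holds for every choice of marginals. Thus, for $L=1$ and under \eqref{eq:size}, the estimator \eqref{eq:est} attains the minimax rate jointly in $N$, $d$, $s$, $\Lambda$, $\kappa$ and $x$. Discretization and estimation of the link cost only a constant factor.

\begin{remark}
Assumption \ref{S1} cannot be dropped. Take $d=2$, independent observations and $X_{i,t}=1\{Z_{i,t}>1\}$. If the latent correlation is $\rho>-1$, then $\Prob[X_{1,t}=X_{2,t}=1]\le\Prob[Z_{1,t}+Z_{2,t}>2]\le e^{-1/(1+\rho)}$. The laws of the sample at $\rho=-1$ and at $\rho=-1+1/\log(8T)$ are therefore within total variation distance $1/4$. No estimator based on the counts can converge uniformly faster than $1/\log T$.
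\end{remark}

\section{Estimation for latent VAR and factor models}\label{se:app}

In this section, Assumptions \ref{S2}, \ref{R1} and \ref{R2} hold, $x\ge\log(em)$, and $\hGZ$ is computed from \eqref{eq:sample}. In both models below $\GZ\succcurlyeq I/B$, so Assumption \ref{S1} holds with $c_Z=1-1/B$.

\subsection{Sparse latent VAR processes}
Let $Z_t=\sum_{u=1}^{L-1}\Psi_uZ_{t-u}+\xi_t$ be a causal VAR, and let $\beta_i'$ be the $i$th row of $[\Psi_1:\dots:\Psi_{L-1}]$. Put $w_i(\beta)=(e_i',-\beta')'\in\RR^m$. The Yule--Walker equations state that $(\GZ w_i(\beta_i))_j=0$ for $j>d$. As $\hGZ$ may be indefinite, we use the Dantzig selector of \citet{CT}, in the form proposed for VARs by \citet{HLL}:
\[
\widehat\beta_i\in\arg\min\Big\{\|\beta\|_1:\ \max_{j>d}|(\hGZ w_i(\beta))_j|\le\lambda_N\Big\}.
\]

\begin{proposition}\label{pr:var}
Suppose that \eqref{eq:spec} holds with $\Sigma=I$, and that $\max_i\|\beta_i\|_0\le s$ with $s\ge2$. There are constants $C_1,C_2$ such that, if $N\ge C_1Lxb^2(s+b^2)$ and $\lambda_N\ge C_2\sqrt{Lx/N}$, then with probability at least $1-7e^{-x}$,
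\[
\|\widehat\beta_i-\beta_i\|\le8B\sqrt{\|\beta_i\|_0}\;\lambda_N,\qquad i=1,\dots,d.
\]
\end{proposition}

For fixed $L$ and $s_0=\sum_i\|\beta_i\|_0$ nonzero coefficients, the total Euclidean error is of order $\sqrt{s_0\log(m)/N}$. This is the rate of \citet{BM} for an observed VAR. Proposition 4.1 and Lemma 4.2 of DLP, with the value $c_0(s)=s$ verified there, give $s_0^{3/2}\sqrt{\log(m)/N}$ and require bounded counts.

\subsection{Latent dynamic factor models}
Let $Z_t=\Xi f_t+\xi_t$, where $\Xi$ is a $d\times r$ loading matrix and $\{f_t\}$, $\{\xi_t\}$ are independent stationary Gaussian series. Suppose that each of them satisfies \eqref{eq:spec} with $\Sigma=I$. Then $\{Z_t\}$ satisfies \eqref{eq:spec} with $\Sigma=\Xi\Xi'+I$. Take $L=1$, $s=d$, $\Lambda=\|\GZ\|$ and $\kappa=B^2$. Let $\Pi$ and $\widehat\Pi$ be the projections onto the $r$ leading eigenvectors of $\GZ$ and $\hGZ$.

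\begin{corollary}
Suppose that the $r$th and $(r+1)$st eigenvalues of $\GZ$ differ by at least $\Lambda/B$. Let $\eps=B\sqrt{(d/\Lambda+x)/T}$. If $\eps+b^2\eps^2\le c$, then $\|\widehat\Pi-\Pi\|\le C(\eps+b^2\eps^2)$ with probability at least $1-5e^{-x}$.
\end{corollary}

This follows from Theorem \ref{th:rate} and the Davis--Kahan bound $\|\widehat\Pi-\Pi\|\le2B\|\hGZ-\GZ\|/\Lambda$. For factors of strength $\Lambda\asymp d^\alpha$, $0<\alpha\le1$, the rate under \eqref{eq:size} is $\sqrt{(d^{1-\alpha}+\log d)/T}$. With pervasive factors and Poisson counts, consistency only requires $T$ to exceed a power of $\log d$.

\section{Conclusions}\label{se:con}

Inverting the link function amplifies small errors in the count autocovariances by at most $\sqrt\Lambda$ and errors in the marginals by at most $\Lambda$, up to constants, and these exponents are optimal. Sampling errors escape the first amplification, and the plug-in estimator is minimax rate optimal.

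Three questions remain. Our constants deteriorate as the marginals degenerate, and we have not determined the best dependence on $B$, which matters for rare events. We do not claim that the factor $b^4$ in \eqref{eq:size} is optimal for unbounded counts. Finally, Theorem \ref{th:low} is a worst-case statement for $L=1$ and given $\kappa$. Faster rates may hold for particular long memory models, or for growing $L$ by exploiting the block Toeplitz structure.

\appendix

\section{Proofs of the stability results}\label{ap:stab}

\subsection{Roadmap}
Like \citet{WZ} and DLP, we expand the inverse link to second order. We then replace its slope at $\rho_{ij}$ by its slope at zero, which factorizes over $i$ and $j$. Every term left over contains two factors from $\{\rho_{ij},\Delta_{ij}\}$, so it can be summed along rows by the Cauchy--Schwarz inequality. For Proposition \ref{pr:sharp}(i), we choose a marginal for which $1/\ell'$ has a pole close to the origin. Its Fourier transform then decays slowly, and a tensor power of a $2\times2$ unitary matrix detects this.

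\subsection{Proof of Theorem \ref{th:stab}}
Hats denote quantities computed from the $\widehat F_i$. Write $a_i=a_{i,1}$ and $\hGZ=(\widehat\rho_{ij})$.

\textit{Step 1: the estimated link.}
Cram\'er's inequality states that $|h_k(z)|\le1.09e^{z^2/4}$ for all $k$ and $z$ \citep[22.14.17]{AS}. Since $\Phi(z)(1-\Phi(z))\le e^{-z^2/2}/2$,
\[
|h_k(z)|\phi(z)\le\frac{\phi(z)}{\sqrt{\Phi(z)(1-\Phi(z))}}=2\frac{d}{dz}\arcsin\sqrt{\Phi(z)}.
\]
Integrating between $Q_{i,n}$ and $\widehat Q_{i,n}$ and summing over $n$ gives $|\widehat a_{i,k}-a_{i,k}|\le2\delta$. Also $|a_{i,k}|\le B$. Hence the power series coefficients of $\widehat\ell_{ij}$ are $O(1)$ and those of $\widehat\ell_{ij}-\ell_{ij}$ are $O(\delta)$, uniformly in $k$. On $\mathcal I=[-(1+c_Z)/2,(1+c_Z)/2]$, it follows that $|\widehat\ell_{ij}''|\le C$, $|\widehat\ell_{ij}'-\ell_{ij}'|\le C\delta$ and
\begin{equation}\label{eq:A1}
\ell_{ij}(u)-\widehat\ell_{ij}(u)=(a_ia_j-\widehat a_i\widehat a_j)u+O(\delta u^2).
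\end{equation}
By Assumption \ref{S2}, $|Q_{i,n_i}|\le C$. Thus $a_i=\sum_n\phi(Q_{i,n})\ge c$, and \eqref{eq:link} gives $\ell_{ij}'(u)\ge\phi_u(Q_{i,n_i},Q_{j,n_j})\ge c$ on $\mathcal I$. For $\delta$ small enough, there is therefore a constant $\gamma>0$ with $\widehat a_i\ge\gamma$ and $\widehat\ell_{ij}'\ge\gamma$ on $\mathcal I$. In particular, the $\widehat F_i$ are nondegenerate and
\begin{equation}\label{eq:A2}
1/\widehat\ell_{ij}'(u)=1/(\widehat a_i\widehat a_j)+O(|u|),\qquad u\in\mathcal I.
\end{equation}

\textit{Step 2: off-diagonal entries.}
Fix $i\ne j$ and put $y=\Delta_{ij}+\ell_{ij}(\rho_{ij})-\widehat\ell_{ij}(\rho_{ij})$, so that $\widehat\rho_{ij}=\widehat\ell_{ij}^{\,-1}(\widehat\ell_{ij}(\rho_{ij})+y)$. We claim that
\[
\widehat\rho_{ij}-\rho_{ij}=y/\widehat\ell_{ij}'(\rho_{ij})+O(y^2).
\]
If $|y|\le\gamma(1-c_Z)/2$, then $\widehat\rho_{ij}\in\mathcal I$ and $|\widehat\rho_{ij}-\rho_{ij}|\le|y|/\gamma$, so the claim follows from Taylor's formula. Otherwise it follows from $|\widehat\rho_{ij}-\rho_{ij}|\le2$. By \eqref{eq:A1}, $|y|\le|\Delta_{ij}|+C\delta|\rho_{ij}|$. Inserting \eqref{eq:A1} and \eqref{eq:A2}, we obtain
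\begin{equation}\label{eq:exp}
\begin{gathered}
\widehat\rho_{ij}-\rho_{ij}=\frac{\Delta_{ij}}{\widehat a_i\widehat a_j}+\Big(\frac{a_ia_j}{\widehat a_i\widehat a_j}-1\Big)\rho_{ij}+R_{ij},\\
|R_{ij}|\le C\big(|\rho_{ij}||\Delta_{ij}|+\Delta_{ij}^2+\delta\rho_{ij}^2\big).
\end{gathered}
\end{equation}

\textit{Step 3: diagonal entries.}
Let $\sigma^2=\sum_n(2n+1)\overline F_i(n)$ be the second moment of $F_i$, and define $\widehat\sigma^2$ likewise. Markov's inequality gives $(2n+1)\overline F_i(n)^{1/2}\le2\sigma$, and similarly for $\widehat F_i$. The functions $\cos$ and $\sin^2$ are $1$-Lipschitz, so
\[
\sum_n\big|(1-\widehat F_i(n))^{1/2}-(1-F_i(n))^{1/2}\big|\le\delta,\qquad\sum_n|\widehat F_i(n)-F_i(n)|\le\delta.
\]
The first bound yields $|\widehat\sigma^2-\sigma^2|\le2(\widehat\sigma+\sigma)\delta$, that is, $|\widehat\sigma-\sigma|\le2\delta$. The second shows that the means differ by at most $\delta$. Hence the variances satisfy $|\widehat\ell_{ii}(1)-\ell_{ii}(1)|\le C\delta$.

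Since $(\hGX)_{ii}\ge0$, we have $\widehat\rho_{ii}\in[0,1]$. The coefficients of $\widehat\ell_{ii}$ are nonnegative, so if $\widehat\rho_{ii}<1$, then
\[
\widehat a_i^2(1-\widehat\rho_{ii})\le\widehat\ell_{ii}(1)-\widehat\ell_{ii}(\widehat\rho_{ii})=\widehat\ell_{ii}(1)-\ell_{ii}(1)-\Delta_{ii}.
\]
Thus $|\widehat\rho_{ii}-1|\le C(|\Delta_{ii}|+\delta)$. As $\rho_{ii}=1$, \eqref{eq:exp} also holds for $i=j$.

\textit{Step 4: summation.}
Let $A=\diag(a_i)$, $\widehat A=\diag(\widehat a_i)$ and $P=A\widehat A^{-1}$. Then \eqref{eq:exp} reads
\[
\hGZ-\GZ=\widehat A^{-1}\Delta\widehat A^{-1}+(P\GZ P-\GZ)+R.
\]
The diagonal matrices satisfy $\|\widehat A^{-1}\|\le C$ and $\|P-I\|\le C\delta$. The first two terms therefore have $\|\cdot\|_s$ norms at most $C\|\Delta\|_s$ and $C\Lambda\delta$. Let $|S|\le2s$ and $i\in S$. From $(\GZ)_{SS}^2\preccurlyeq\Lambda(\GZ)_{SS}$ we get $\sum_{j\in S}\rho_{ij}^2\le\Lambda$, and so
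\[
\sum_{j\in S}|R_{ij}|\le C\big(\sqrt\Lambda\,\eta_s(\Delta)+\eta_s(\Delta)^2+\Lambda\delta\big).
\]
The spectral norm of the symmetric matrix $R_{SS}$ is at most its largest absolute row sum. This proves \eqref{eq:stab}. \qed

\subsection{Proof of Proposition \ref{pr:sharp}}

\textit{Part (i).}
Take the marginal with the two thresholds $-a$ and $a$, where $a^2>\pi$. By \eqref{eq:link},
\[
\ell'(u)=\frac{2}{\pi\sqrt{1-u^2}}\exp\Big(-\frac{a^2}{1-u^2}\Big)\cosh\Big(\frac{a^2u}{1-u^2}\Big).
\]
This function is even and holomorphic in the open unit disk. The real part of $u/(1-u^2)$ is $(1-|u|^2)\operatorname{Re}(u)/|1-u^2|^2$. Hence the zeros of $\ell'$ in the disk are the finitely many points $\pm\mathrm iy_j$, where $0<y_0<y_1<\dots<1$ solve
\[
a^2y_j/(1+y_j^2)=(j+1/2)\pi.
\]
They are simple, because the derivative of $u/(1-u^2)$ has no zero in the disk. Consequently,
\begin{equation}\label{eq:poles}
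f(u):=\frac1{\ell'(u)}=\sum_j\frac{r_j}{u^2+y_j^2}+\sum_{n\ge0}f_nu^n,
\end{equation}
where $r_j\ne0$ and the power series converges for $|u|<1$. Put $\rho=c_Z/2$. Since $y_0\to0$ as $a\to\infty$, we can fix $a$ such that
\begin{equation}\label{eq:choice}
\sqrt2\,e^{-\pi y_0/(4\rho)}>2^\alpha.
\end{equation}

For an even integer $k$, define matrices indexed by $v,w\in\{-1,1\}^k$ through
\[
M_{vw}=v'w/k,\qquad H_{vw}=2^{-k/2}\cos(\pi v'w/4).
\]
Then $M$ is a correlation matrix. The matrix $H$ is the real part of the $k$th tensor power of the unitary matrix $2^{-1/2}(e^{\mathrm i\pi vw/4})_{v,w=\pm1}$, so $\|H\|\le1$. With $d=2^{k+1}$, set
\[
\Gamma=(1-\rho)I+\rho J_2\otimes M,\qquad
\Gamma_\tau=\ell^{-1}\left(\ell(\Gamma)+\tau\begin{pmatrix}0&H\\H&0\end{pmatrix}\right).
\]
The matrix $\Gamma$ is positive definite, with off-diagonal entries bounded by $c_Z/2$ in absolute value. For small $\tau>0$, $\Gamma_\tau$ is thus a correlation matrix satisfying Assumption \ref{S1}. Both matrices have norm at most $d$. Moreover, $\|\ell(\Gamma_\tau)-\ell(\Gamma)\|\le\tau$ and
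\[
\lim_{\tau\downarrow0}\|\Gamma_\tau-\Gamma\|/\tau=\|f(\rho M)\odot H\|,
\]
with $f$ applied entrywise. It suffices to show that $2^{-\alpha k}\|f(\rho M)\odot H\|\to\infty$ along even $k$.

Hadamard multiplication by a correlation matrix does not increase the spectral norm (Schur's inequality). The power series in \eqref{eq:poles} therefore contributes a matrix of norm at most $\sum_n|f_n|\rho^n$, which is finite and does not depend on $k$. For the pole terms, evaluate the quadratic form at the constant unit vector. If $\zeta$ is a sum of $k$ independent random signs, the $j$th term gives
\[
r_j2^{k/2}\,\E\frac{\cos(\pi\zeta/4)}{(\rho\zeta/k)^2+y_j^2}=\frac{r_jk\,2^{k/2}}{2\rho y_j}I_k(y_j),
\qquad
I_k(y)=\int_\RR\big(e^{-y|t|/\rho}\cos(t-\pi/4)\big)^kdt.
\]
Here we used $(u^2+y^2)^{-1}=(2y)^{-1}\int e^{-y|t|+\mathrm itu}dt$ and $\E e^{\mathrm it\zeta}=\cos^kt$. As $k$ is even, $I_k(y)^{1/k}$ is an $\mathbb L^k$ norm, and it converges to
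\[
\beta(y)=\max_te^{-y|t|/\rho}|\cos(t-\pi/4)|.
\]
Taking $t=\pi/4$ and using \eqref{eq:choice} gives $\sqrt2\beta(y_0)>2^\alpha\ge1$. For $y>y_0$ we have $\beta(y)<\beta(y_0)$. This is clear if the maximum defining $\beta(y)$ is attained at some $t\ne0$, and otherwise $\beta(y)=2^{-1/2}$. The term $j=0$ thus dominates all others exponentially. We conclude that $\|f(\rho M)\odot H\|\ge(\sqrt2\beta(y_0)+o(1))^k$, which proves (i).

\textit{Part (ii).}
For a common Bernoulli marginal with threshold $a$, the derivative of $\ell(c_Z)$ with respect to $a$ is
\[
2\phi(a)\Big\{\Phi\Big(a\sqrt{(1-c_Z)/(1+c_Z)}\Big)-\Phi(a)\Big\},
\]
which is nonzero at $a=\Phi^{-1}(2/3)$. By the implicit function theorem, the common off-diagonal entry $z$ of $\hGZ-\GZ$ satisfies $|z|\ge c\delta$ for small $\delta$. The diagonal is also constant, so two eigenvalues of $\hGZ-\GZ$ differ by $d|z|$. Its norm is therefore at least $d|z|/2\ge c\|\GZ\|\delta$. \qed

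\section{Proof of the concentration inequality}\label{ap:rate}

\subsection{Roadmap}
We truncate the counts at $b$ and control $\|\Delta\|_s$ and $\eta_s(\Delta)$ together. Instead of covering $\mathcal K(2s)$ by a net, we replace each $v$ by an unbiased random vector with only about $s/\Lambda$ nonzero entries. This adds noise no larger than the fluctuations already allowed for, and divides the entropy by $\Lambda$. A variational inequality turns this saving into a uniform bound. It needs only moment generating functions of sums over time, which a Gaussian H\"older inequality supplies.

The variational method for covariance matrices is taken from \citet{CG} and \citet{Zh}. The random approximation is Maurey's empirical method, used for restricted isometries by \citet{RV}. A related combination of sampling and relative entropy appears in the classification bounds of \citet{LSM}. Decoupling inequalities for stationary Gaussian sequences go back to \citet{KLS}; we use the following form.

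\begin{lemma}[\citealp{CDP}, Theorem 1]\label{le:cdp}
Let $W_1,\dots,W_n$ be centered, jointly Gaussian vectors. Suppose that their joint covariance matrix is $\preccurlyeq r\diag(\Cov W_1,\dots,\Cov W_n)$ for some $r\ge1$. Then, for all nonnegative measurable $f_1,\dots,f_n$,
\[
\E\prod_kf_k(W_k)\le\prod_k\big(\E f_k(W_k)^r\big)^{1/r}.
\]
\end{lemma}

Singular blocks are covered by restricting each $W_k$ to the range of its covariance matrix.

\subsection{Technical lemmas}
Fix $q=(p+4)/2\in(4,p)$. Let $V_t\in\RR^{m+1}$ have coordinates $V_{0,t}=1$ and
\[
V_{j,t}=\min\{U_{j,t},b\}-\E\min\{U_{j,t},b\},\qquad j=1,\dots,m.
\]
Then $|V_{j,t}|\le b$ and $\Ln{V_{j,t}}{q}\le2B$. Vectors in $\RR^m$ are given a zeroth coordinate equal to $0$. We omit $t$ when only one time point is involved.

\begin{lemma}\label{le:lin}
For $v\in\mathcal K(2s)$, $\|v'V\|_{\psi_2}\le Cb\sqrt\Lambda$ and $\Ln{v'V}{q}\le C\sqrt\Lambda$.
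\end{lemma}

\begin{proof}
Let $g_j(Y_j)$ be centered variables, each with values in an interval of length $l$. On $S=\supp v$ we have $(\GZ)_{SS}\preccurlyeq\Lambda I$. Lemma \ref{le:cdp} with scalar blocks and Hoeffding's lemma give
\begin{equation}\label{eq:B1}
\E e^{\lambda\sum_jv_jg_j(Y_j)}\le\prod_j\big(\E e^{\Lambda\lambda v_jg_j(Y_j)}\big)^{1/\Lambda}\le e^{\Lambda\lambda^2l^2/8},\qquad\lambda\in\RR.
\end{equation}
With $l=b$, this proves the first claim. Comparing second order terms at $\lambda=0$ in the first inequality of \eqref{eq:B1} also gives $\Var(\sum_jv_jg_j(Y_j))\le\Lambda\max_j\Var g_j(Y_j)$.

Now write $v'V=\sum_{n=0}^{b-1}\zeta_n$, where $\zeta_n=\sum_jv_j(1\{U_j>n\}-\overline F_j(n))$. The variance bound and Markov's inequality yield $\Ln{\zeta_n}{2}\le\sqrt\Lambda(B/(n+1))^{p/2}$. By \eqref{eq:B1} with $l=1$, $\Ln{\zeta_n}{r}\le C\sqrt{r\Lambda}$ for every $r\ge2$. Choose $\vartheta\in(2/p,2/q)$ and define $r<\infty$ by $1/q=\vartheta/2+(1-\vartheta)/r$. H\"older's inequality gives $\Ln{\zeta_n}{q}\le C\sqrt\Lambda(n+1)^{-p\vartheta/2}$, which is summable in $n$.
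\end{proof}

Define the set of test vectors
\[
\mathcal U=\{e_0,e_1,\dots,e_m\}\cup\{v/\sqrt\Lambda:v\in\mathcal K(2s)\}.
\]
For measures on a finite set, write $\KL(\nu\|\mu)=\sum_\omega\nu(\omega)\log(\nu(\omega)/\mu(\omega))$.

\begin{lemma}\label{le:sparse}
There are a probability measure $\mu$ on a finite subset of $\RR^{m+1}$ and, for each $u\in\mathcal U$, a probability measure $\nu_u$ on the same set, such that
\[
\KL(\nu_u\|\mu)\le C\Big(\frac s\Lambda\log\frac{em}s+\log(em)\Big).
\]
Moreover, if $\omega\sim\nu_u$ is independent of $V$, then
\[
\E\omega=u,\qquad\supp\omega\subset\supp u,\qquad\Ln{\omega'V}{q}\le C,\qquad\|\omega'V\|_{\psi_2}\le Cb.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil2s/\Lambda\rceil\le4s/\Lambda$. For a distribution $\pi$ on $\{0,\pm e_1,\dots,\pm e_m\}$, let $\mathcal L(\pi)$ be the law of
\[
\omega=\sqrt{2s/\Lambda}\;\frac1k\sum_{l=1}^k\xi_l,\qquad\xi_1,\dots,\xi_k\text{ independent with law }\pi.
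\]
Let $\pi_*$ give mass $1/2$ to the zero vector and $1/(4m)$ to each other point. Let $\mu$ be the equal mixture of $\mathcal L(\pi_*)$ and the uniform distribution on $\{e_0,\dots,e_m\}$. For $u=e_j$, the point mass at $u$ has all the required properties.

For $u=v/\sqrt\Lambda$, let $\pi_v$ give mass $|v_j|/\sqrt{2s}$ to $\operatorname{sign}(v_j)e_j$ and the remaining mass to zero. This is possible because $\|v\|_1\le\sqrt{2s}$. Take $\nu_u=\mathcal L(\pi_v)$. The claims on the mean and the support are immediate. By Jensen's inequality,
\[
\KL(\pi_v\|\pi_*)\le\log\sum_\xi\frac{\pi_v(\xi)^2}{\pi_*(\xi)}\le\log\Big(2+\frac{2m}s\Big).
\]
Data processing then gives $\KL(\nu_u\|\mu)\le\log2+k\log(2+2m/s)$, as required.

Since $\sqrt{2s/\Lambda}\le\sqrt k$,
\[
|(\omega-u)'V|\le k^{-1/2}\Big|\sum_{l=1}^k(\xi_l-\E\xi_l)'V\Big|.
\]
Conditionally on $V$, the summands are independent, identically distributed, centered and bounded by $2b$. Hoeffding's inequality gives $\|(\omega-u)'V\|_{\psi_2}\le Cb$. The Marcinkiewicz--Zygmund inequality, applied conditionally and then averaged over $V$, gives
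\[
\E|(\omega-u)'V|^q\le C\E|\xi_1'V|^q\le C\max_j\E|V_j|^q\le C.
\]
Lemma \ref{le:lin} gives the same two bounds for $u'V$, and the triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{le:var}
Let $\mu$ be a measure of total mass at most one on a finite set $\Omega$. For each $\omega\in\Omega$, let $g_\omega:\RR^m\to\RR$ be a bounded measurable function of at most $2s$ coordinates. Given $H\ge0$ and $C_0>0$, let $\mathcal N$ be the set of probability measures $\nu$ on $\Omega$ such that
\[
\KL(\nu\|\mu)\le H,\qquad\Ln{W_\nu}{q/2}\le C_0,\qquad\|W_\nu\|_{\psi_1}\le C_0b^2,
\]
where $W_\nu=g_\omega(Y)$ with $\omega\sim\nu$ independent of $Y$. Put $\tau=\sqrt{\kappa(H+x)/N}$. With probability at least $1-2e^{-x}$, for all $\nu\in\mathcal N$,
\[
\Big|\frac1N\sum_{t=L}^T\sum_\omega\nu(\omega)g_\omega(Y_t)-\E W_\nu\Big|\le C(\tau+b^2\tau^2),
\]
where $C$ depends only on $C_0$ and $q$.
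\end{lemma}

\begin{proof}
Fix $\lambda\in\RR$ and set
\[
\varphi_\omega=\log\E e^{\lambda g_\omega(Y)},\qquad M_\omega=\frac1\kappa\sum_{t=L}^T\big(\lambda g_\omega(Y_t)-\varphi_\omega\big).
\]
Apply Lemma \ref{le:cdp} to the subvectors of $Y_L,\dots,Y_T$ on which $g_\omega$ depends. By \eqref{eq:kappa}, we may take $r=\kappa$, and so $\E e^{M_\omega}\le1$. By Markov's inequality, $\sum_\omega\mu(\omega)e^{M_\omega}\le e^x$ with probability at least $1-e^{-x}$. On this event, Jensen's inequality gives, for every $\nu\in\mathcal N$,
\[
\sum_\omega\nu(\omega)M_\omega\le\KL(\nu\|\mu)+\log\sum_\omega\mu(\omega)e^{M_\omega}\le H+x.
\]

Let $|\lambda|\le\lambda_0:=(q-4)/(qC_0b^2)$. H\"older's inequality with exponents $q/4$ and $q/(q-4)$ gives $\E[W_\nu^2e^{|\lambda W_\nu|}]\le2C_0^2$. Using the concavity of the logarithm and $e^y\le1+y+y^2e^{|y|}/2$, we obtain
\[
\sum_\omega\nu(\omega)\varphi_\omega\le\log\E e^{\lambda W_\nu}\le\lambda\E W_\nu+C_0^2\lambda^2.
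\]
The last two displays imply
\[
\lambda\Big(\frac1N\sum_t\sum_\omega\nu(\omega)g_\omega(Y_t)-\E W_\nu\Big)\le C_0^2\lambda^2+\tau^2.
\]
Now take $\lambda=\pm\min\{\tau,\lambda_0\}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}
Write $\bar\eps=\eps+b^2\eps^2$ and $\eps_1=\sqrt{\kappa x/N}$. Then $T^{-1/2}\le\eps_1\le\eps\le\bar\eps\le c$.

\textit{Step 1: truncation.}
The series $X^b_{i,t}=\min\{X_{i,t},b\}$ follows the model \eqref{eq:model} with the same latent series and with marginals $F_i^b$, say. By \eqref{eq:b}, $\overline F_i(b)\le(dTe^x)^{-1}$. Hence the event
\[
\mathcal E=\{X_{i,t}=X_{i,t}^b\text{ for all }i\le d,\ 1\le t\le T\}
\]
has probability at least $1-e^{-x}$. For $c$ small we also have $\overline F_i(b)\le1/T<1/B$. Thus $n_i<b$, and $F_i^b$ satisfies Assumption \ref{S2}. Again by \eqref{eq:b},
\begin{equation}\label{eq:B2}
D(F_i,F_i^b)=\sum_{n\ge b}\arcsin\big(\overline F_i(n)^{1/2}\big)\le2T^{-1/2}.
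\end{equation}
We will apply Theorem \ref{th:stab} with the $F_i^b$ as the true marginals. On $\mathcal E$, the corresponding errors are
\[
\Delta=\Big(\frac1N\sum_tV_{i,t}V_{j,t}-\E[V_iV_j]-\overline V_i\overline V_j\Big)_{1\le i,j\le m},
\qquad\delta=\max_iD(\widehat F_i,F_i^b),
\]
where $\overline V$ is the time average of $V_t$.

\textit{Step 2: autocovariances.}
Call a pair of vectors \emph{admissible} if their supports together contain at most $2s$ indices from $\{1,\dots,m\}$. Let $\mu$ and $\nu_u$ be as in Lemma \ref{le:sparse}. Apply Lemma \ref{le:var} to the restriction of $\mu\otimes\mu$ to admissible pairs, with $g_{(\omega,\widetilde\omega)}(Y)=(\omega'V)(\widetilde\omega'V)$.

Let $(u,\widetilde u)\in\mathcal U^2$ be admissible. Then $\nu=\nu_u\otimes\nu_{\widetilde u}$ is carried by admissible pairs, and the $\nu$-average of $g_{(\omega,\widetilde\omega)}(Y)$ is $(u'V)(\widetilde u'V)$. The $\mathbb L^{q/2}$ and $\psi_1$ norms of a product are bounded by the products of the $\mathbb L^q$ and $\psi_2$ norms of its factors. Lemma \ref{le:sparse} therefore shows that $\nu\in\mathcal N$, with $C_0=C$ and $H=C(s\Lambda^{-1}\log(em/s)+x)$. So, with probability at least $1-2e^{-x}$,
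\[
\Big|\frac1N\sum_t(u'V_t)(\widetilde u'V_t)-\E[(u'V)(\widetilde u'V)]\Big|\le C\bar\eps
\]
for all admissible pairs in $\mathcal U^2$. Taking $\widetilde u=e_0$ gives $|u'\overline V|\le C\bar\eps$ for $u\ne e_0$. Hence $|u'\Delta\widetilde u|\le C\bar\eps$ for all admissible pairs not involving $e_0$. The pairs $(v/\sqrt\Lambda,v/\sqrt\Lambda)$ and $(e_i,v/\sqrt\Lambda)$ now yield
\begin{equation}\label{eq:B3}
\|\Delta\|_s\le C\Lambda\bar\eps,\qquad\eta_s(\Delta)\le C\sqrt\Lambda\,\bar\eps.
\end{equation}

\textit{Step 3: marginals.}
The vectors $\chi_i(X_{i,t}^b)$, $i\le d$, have at most $dB$ coordinates in total. Each is bounded by $2Bb^2$ and has $\mathbb L^{q/2}$ norm at most $C$. Apply Lemma \ref{le:var} to these functions, with the uniform measure, point masses $\nu$ and $H=\log(dB)\le Cx$. With probability at least $1-2e^{-x}$, all their time averages are within $C(\eps_1+b^2\eps_1^2)$ of their means. By the Cauchy--Schwarz inequality,
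\[
\|\E\chi_i(X_{i,t}^b)-\theta_i\|_{\max}\le2B\E\big[(1+X_{i,t}^2)1\{X_{i,t}>b\}\big]\le C\overline F_i(b)^{1/2}\le C\eps_1.
\]
On the intersection with $\mathcal E$, we get $\|\widehat\theta_i-\theta_i\|_{\max}\le C(\eps_1+b^2\eps_1^2)\le1/B$. Then \eqref{eq:lip} and \eqref{eq:B2} give
\begin{equation}\label{eq:B4}
\delta\le C(\eps_1+b^2\eps_1^2)\le C\bar\eps.
\end{equation}

The three events hold together with probability at least $1-5e^{-x}$. On their intersection Theorem \ref{th:stab} applies. By \eqref{eq:B3} and \eqref{eq:B4}, each term on the right of \eqref{eq:stab} is at most $C\Lambda\bar\eps$. \qed

\section{Proof of the lower bound}\label{ap:low}

We prove Theorem \ref{th:low} with two standard testing bounds \citep[Chapter 2]{Ts}. If $\KL(P_1\|P_0)\le K$, every test between $P_0$ and $P_1$ has maximal error probability at least $e^{-K}/4$. If $\KL(P_v\|P_0)\le K$ for all $v$ in a finite set $\mathcal V$, every test among the $P_v$ has maximal error probability at least $1-(K+\log2)/\log|\mathcal V|$.

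\textit{Step 1: the processes.}
Put
\[
k=\lfloor\Lambda/2\rfloor,\qquad d_1=\lfloor d/k\rfloor,\qquad s_1=\lfloor s/k\rfloor,\qquad n=\lceil T/\lfloor\kappa\rfloor\rceil.
\]
Then $k\ge\Lambda/4$, $s_1\ge\max\{1,s/\Lambda\}$, $d_1\ge2s_1$, $n\le3T/\kappa$ and $\lceil T/n\rceil\le\kappa$. Let $R$ be a $d_1\times d_1$ correlation matrix with $\|R\|\le2$. Draw $W_1,\dots,W_n$ independently from $N(0,R)$ and extend this sequence with period $n$. Let $\{\xi_t\}$ be independent standard Gaussian white noise in $\RR^{kd_1}$. Define the first $kd_1$ coordinates of $Z_t$ as
\[
\sqrt{c_Z}\;W_t\otimes\bm 1_k+\sqrt{1-c_Z}\;\xi_t,
\]
where $\bm 1_k$ is the vector of ones. Let the remaining coordinates be further independent standard white noise.

This series is stationary, Gaussian and standardized. The nontrivial block of its covariance matrix $\Gamma(R)$ is $(1-c_Z)I+c_ZR\otimes J_k$. Thus Assumption \ref{S1} holds and $\|\Gamma(R)\|\le2k\le\Lambda$. Each $W_j$ is used at most $\kappa$ times in the sample, so \eqref{eq:kappa} follows from the Cauchy--Schwarz inequality.

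\textit{Step 2: the hypotheses.}
Let $h=\lfloor(d_1-1)/s_1\rfloor\ge\max\{1,d/(8s)\}$. Choose $s_1$ disjoint groups of $h$ indices in $\{2,\dots,d_1\}$. Consider the $(2h)^{s_1}$ unit vectors with one entry $\pm s_1^{-1/2}$ in each group. At most $(4e(2h-1))^{s_1/4}$ of them differ from a given one in $s_1/4$ or fewer groups. Greedy selection, together with $2h-1\le h^2$, produces a subset $\mathcal V$ with $v'w\le3/4$ for distinct $v,w\in\mathcal V$ and
\[
\log|\mathcal V|\ge\frac{s_1}4\log\frac{4h^2}{e}\ge c\,\frac s\Lambda\log\frac{ed}s.
\]
Set
\[
\tau^2=\min\Big\{\frac14,\frac{\max\{x,\log|\mathcal V|\}}{2n}\Big\},\qquad R_v=I+\tau(e_1v'+ve_1'),\quad v\in\mathcal V\cup\{0\}.
\]
Then $\tau\ge c\min\{\eps,1\}$, and each $R_v$ is a correlation matrix of norm at most $2$. Let $v\in\mathcal V$ and $w\in\mathcal V\cup\{0\}$ be distinct. The unit vector $(e_1+v)\otimes\bm 1_k/\sqrt{2k}$ has $(s_1+1)k\le2s$ nonzero entries. Evaluating the quadratic form at this vector gives
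\begin{equation}\label{eq:C1}
\|\Gamma(R_v)-\Gamma(R_w)\|_s\ge c_Zk\tau(1-v'w)\ge c_Z\Lambda\tau/16.
\end{equation}

\textit{Step 3: testing.}
The sample is a function of $W_1,\dots,W_n$ and of noise whose law does not depend on $v$. Its law $P_v$ therefore satisfies
\[
\KL(P_v\|P_0)\le-\frac n2\log(1-\tau^2)\le n\tau^2\le\frac12\max\{x,\log|\mathcal V|\}.
\]
If $x\ge\log|\mathcal V|$, the first testing bound gives an error probability of at least $e^{-x/2}/4\ge e^{-x}$. Otherwise the second gives at least $1/2-(\log2)/3\ge e^{-x}$. Apply these bounds to the test that selects the hypothesis closest to $\widetilde{\bm\Gamma}$. By \eqref{eq:C1}, it errs only if $\|\widetilde{\bm\Gamma}-\GZ\|_s\ge c_Z\Lambda\tau/32$. \qed

\section{Proof for latent VAR processes}\label{ap:var}

We prove Proposition \ref{pr:var}. By \eqref{eq:spec}, the eigenvalues of $\GZ$ lie in $[1/B,B]$. We may take $\Lambda=\|\GZ\|_s\le B$ and $\kappa=LB^2$. Put $\eps_0=\sqrt{Lx/N}$. For $C_1\ge1$, the condition on $N$ gives
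\[
b^2\eps_0\le1,\qquad\sqrt s\,\eps_0\le1,\qquad\eps^2\le b^2\eps^2\le2B^2/C_1.
\]
For $C_1$ large, Theorem \ref{th:rate} applies. We work on the event constructed in its proof, with the same $\Delta$ and $\delta$. There, $\|\hGZ-\GZ\|_s\le1/(270B)$, and $\delta\le C\eps_0$ by \eqref{eq:B4}.

\textit{Deviation bound.}
Let $w_i=w_i(\beta_i)$. Then $\|w_i\|_0\le s+1$ and $\|w_i\|^2\le Bw_i'\GZ w_i=B\Var\xi_{i,t}\le B$. Let $A$ be the deterministic diagonal matrix of first Hermite coefficients of the $F_j^b$. Consider the products $(u'V)(\widetilde u'V)$ with
\[
u\in\{e_0,\dots,e_m\},\qquad\widetilde u\in\{e_0,\dots,e_m,A^{-1}w_1,\dots,A^{-1}w_d\}.
\]
There are at most $6m^2$ of them, and each involves at most $s+2\le2s$ coordinates. By Lemma \ref{le:lin}, they satisfy the moment conditions of Lemma \ref{le:var}. Apply that lemma with the uniform measure and point masses, and remove the sample means as in Step 2 of the proof of Theorem \ref{th:rate}. Outside a further event of probability at most $2e^{-x}$,
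\[
\|\Delta\|_{\max}+\max_i\|\Delta A^{-1}w_i\|_{\max}\le C\eps_0.
\]
By \eqref{eq:exp}, the $(j,k)$ entry of $\hGZ-\GZ-A^{-1}\Delta A^{-1}$ is then $O(\eps_0|\rho_{jk}|+\eps_0^2)$. The rows of $\GZ$ have Euclidean norm at most $B$, so
\[
\|(\hGZ-\GZ)w_i\|_{\max}\le C\big(\eps_0+\eps_0\|w_i\|+\eps_0^2\|w_i\|_1\big)\le C_2\eps_0.
\]
Hence $\beta_i$ is feasible for every $i$.

\textit{Restricted eigenvalue.}
Let $v=(0',(\widehat\beta_i-\beta_i)')'\in\RR^m$. Since $\|\widehat\beta_i\|_1\le\|\beta_i\|_1$, we have $\|v\|_1\le2\sqrt{\|\beta_i\|_0}\,\|v\|$. Feasibility of both vectors gives $v'\hGZ v\le2\lambda_N\|v\|_1$. Lemma 12 in the supplement of \citet{LW} states that
\[
|v'Mv|\le27\|M\|_s\big(\|v\|^2+\|v\|_1^2/s\big)
\]
for all symmetric $M$ and all $v$. With $M=\hGZ-\GZ$, this yields $v'\hGZ v\ge\|v\|^2/(2B)$. Therefore $\|v\|^2\le8B\lambda_N\sqrt{\|\beta_i\|_0}\,\|v\|$, which is the claim. \qed

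\small
\begin{thebibliography}{99}

\bibitem[Abramowitz and Stegun(1964)]{AS}
M. Abramowitz and I. A. Stegun. \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\bibitem[Barber and Kolar(2018)]{BK}
R. F. Barber and M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.}, 46:3422--3450, 2018.

\bibitem[Basu and Michailidis(2015)]{BM}
S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.}, 43:1535--1567, 2015.

\bibitem[Cand\`es and Tao(2007)]{CT}
E. Cand\`es and T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35:2313--2351, 2007.

\bibitem[Catoni and Giulini(2017)]{CG}
O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

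\bibitem[Chen et al.(2015)]{CDP}
W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280:643--689, 2015.

\bibitem[Cheng and Chen(2026)]{ChengChen}
Z. Cheng and S. Chen. Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling. arXiv:2606.11110, 2026.

\bibitem[Crawford et al.(2026)]{Crawford}
C. M. Crawford, M.-C. D\"uker, Y. Kim, V. Pipiras, B. L. Fredrickson and Z. F. Fisher. Analytic standard errors for latent Gaussian discrete-valued multivariate time series. arXiv:2607.02732, 2026.

\bibitem[Dirksen et al.(2022)]{DMR}
S. Dirksen, J. Maly and H. Rauhut. Covariance estimation under one-bit quantization. \emph{Ann. Statist.}, 50:3538--3562, 2022.

\bibitem[D\"uker et al.(2024)]{DLP}
M.-C. D\"uker, R. Lund and V. Pipiras. High-dimensional latent Gaussian count time series: Concentration results for autocovariances and applications. \emph{Electron. J. Stat.}, 18:5484--5562, 2024. arXiv:2301.00491.

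\bibitem[Fan et al.(2021)]{FJS}
J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem[Fan et al.(2017)]{FLNZ}
J. Fan, H. Liu, Y. Ning and H. Zou. High dimensional semiparametric latent graphical model for mixed data. \emph{J. R. Stat. Soc. B}, 79:405--421, 2017.

\bibitem[Feng and Ning(2019)]{FengNing}
H. Feng and Y. Ning. High-dimensional mixed graphical model with ordinal data: Parameter estimation and statistical inference. In \emph{Proc. AISTATS}, 2019.

\bibitem[Han and Liu(2017)]{HL}
F. Han and H. Liu. Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. \emph{Bernoulli}, 23:23--57, 2017.

\bibitem[Han et al.(2015)]{HLL}
F. Han, H. Lu and H. Liu. A direct estimation of high dimensional stationary vector autoregressions. \emph{J. Mach. Learn. Res.}, 16:3115--3150, 2015.

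\bibitem[Jia et al.(2023)]{Jia}
Y. Jia, S. Kechagias, J. Livsey, R. Lund and V. Pipiras. Latent Gaussian count time series. \emph{J. Amer. Statist. Assoc.}, 118:596--606, 2023.

\bibitem[Kim et al.(2025)]{Kim}
Y. Kim, M.-C. D\"uker, Z. F. Fisher and V. Pipiras. Latent Gaussian dynamic factor modeling and forecasting for multivariate count time series. \emph{J. Time Series Anal.}, 2025. arXiv:2307.10454.

\bibitem[Klein et al.(1982)]{KLS}
A. Klein, L. J. Landau and D. S. Shucker. Decoupling inequalities for stationary Gaussian processes. \emph{Ann. Probab.}, 10:702--708, 1982.

\bibitem[Koltchinskii and Lounici(2017)]{KL}
V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23:110--133, 2017.

\bibitem[Langford et al.(2001)]{LSM}
J. Langford, M. Seeger and N. Megiddo. An improved predictive accuracy bound for averaging classifiers. In \emph{Proc. ICML}, 2001.

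\bibitem[Loh and Wainwright(2012)]{LW}
P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \emph{Ann. Statist.}, 40:1637--1664, 2012.

\bibitem[Mathur et al.(2026)]{Mathur}
S. Mathur, N. Keret and A. Shojaie. Sparse directed network recovery from multivariate count time series. arXiv:2610.39236, 2026.

\bibitem[Mitra and Zhang(2014)]{MZ}
R. Mitra and C.-H. Zhang. Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195, 2014.

\bibitem[Rudelson and Vershynin(2008)]{RV}
M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61:1025--1045, 2008.

\bibitem[Tsybakov(2009)]{Ts}
A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wegkamp and Zhao(2016)]{WZ}
M. Wegkamp and Y. Zhao. Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. \emph{Bernoulli}, 22:1184--1226, 2016.

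\bibitem[Zhivotovskiy(2024)]{Zh}
N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electron. J. Probab.}, 29, 2024.

\bibitem[Zou and Vershynin(2026)]{ZV}
G. Zou and R. Vershynin. On the subgaussianity of quantized linear maps: An AI-assisted note. arXiv:2605.27563, 2026.

\end{thebibliography}
\end{document}
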